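# The Price of Per-Queue Additive Value Functions for Multicast Scheduling in Cache-Enabled Heterogeneous Cellular Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multicast scheduling in a cache-enabled heterogeneous cellular network is a Markov decision process with one request queue per base station and cached content. Zhou, Cui and Tao simplify it by replacing the value function with a sum of per-queue functions. We ask how good the resulting policy can be when these functions are chosen in the best possible way, with ties broken in a fixed order or uniformly at random. For every $N\ge2$, we construct a network with $N$ identical small base stations (SBSs), Poisson requests and polynomially many contents in which every such policy costs at least $N/100$ times the optimum. If requests arrive in bursts, the ratio is unbounded already for two SBSs. Both results hold for pure delay minimization. We then show that the order $N$ is exact for Poisson requests. If no SBS needs more power than the macro base station for the same content, and the request counters are large enough, there exist per-queue functions whose policy is within a factor $O(N)$ of the optimum.

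## I. Introduction

Caching and multicasting relieve different bottlenecks of a heterogeneous cellular network (HetNet). Caches at small base stations (SBSs) save backhaul capacity, and multicasting saves air time. When the SBSs share the channel with a macro base station (MBS), the scheduler must decide in every slot which tier transmits and which contents it sends.

In [1], Zhou, Cui and Tao formulate this decision as an average cost Markov decision process (MDP) and prove that the optimal policy has a threshold structure. Since the state space is exponentially large, they also propose a policy that is greedy for a sum of per-queue value functions. These functions are computed from a randomized base policy, following [2]; the single-cell version appears in [3]. The proposed policy keeps the threshold structure and does no worse than its base policy. It is numerically close to optimal in a network with one SBS and three contents. However, no bound relative to the optimum is given.

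Such decompositions are widely used. They arise from Lagrangian relaxation [4], [5], and in [6] an index policy is derived for a single broadcast server. In [7], the authors obtain a 2-approximate index policy for monotone bandits. They also give bandit examples with a constant gap for all index policies, and with a polynomial gap for the Whittle index. Guarantees for max-weight and index policies for age of information appear in [8], and conditions for exact value decomposition are studied in [9]. In [10], a constant ratio is proved for aggregating Poisson requests on a tree, with no limit on the number of services per unit time. To our knowledge, no worst-case bound is known for the best additive approximation in the model of [1].

In this paper, we allow arbitrary per-queue functions, tuned with full knowledge of the network. Two difficulties arise.

- **Lower bounds.** The functions need not be monotone or symmetric. Moreover, the choice of tier depends on all queues and correlates them, so queues cannot be treated as independent.
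- **Upper bound.** With a large library, a small loss of capacity can multiply the delay by a large factor. A guarantee must therefore hold arbitrarily close to critical load.

Our results are as follows. Ties are broken in a fixed order or uniformly at random.

1. With $N$ identical SBSs and Poisson requests, the best additive policy can cost $N/100$ times the optimum (Theorem 1).
2. With two SBSs and bursts of at most $R^2$ requests, it can cost $R/25$ times the optimum, for every integer $R\ge1$ (Theorem 2).
3. With Poisson requests, SBS powers at most the corresponding MBS powers, and large counters, some additive policy is within $O(N+1)$ of the optimum (Theorem 3). This is an existence result.

The lower bounds cover the suboptimal policy of [1] for every base policy, and both baselines of [1]. They remain true if the choice of tier and the MBS's choice of content are optimized exactly over stationary rules.

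Section II describes the model, and Section III defines the policy classes. Sections IV and V give the lower and upper bounds, and Section VI concludes. Table I collects the main notation.

**Table I: Main notation**

| Symbol | Meaning |
|---|---|
| $N$, $M$, $L$ | number of SBSs, number of contents, counter limit |
| $i=(n,m)$ | queue of base station $n$ for content $m$; $n=0$ is the MBS |
| $\lambda_i$, $b_i$ | rate and size of the bursts arriving at queue $i$ |
| $\mathbf Q$, $\mathbf u$ | queue state, scheduling action |
| $S(\mathbf u)$, $c(\mathbf u)$ | queues served by $\mathbf u$, weighted power of $\mathbf u$ |
| $\bar g(\mu)$, $\bar g^*$ | average cost of policy $\mu$, optimal average cost |

## II. Network Model

We use the model of [1]. Base station (BS) $0$ is the MBS and stores all $M$ contents. Each SBS $n\in\{1,\dots,N\}$ stores a given subset of them and covers its own group of users.

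### A. Request Arrival Traffic

For each content $m$ cached at SBS $n$, queue $(n,m)$ counts the pending requests for $m$ from that cell. Queue $(0,m)$ counts all other requests for $m$.

In slot $t$, queue $i$ receives a Poisson($\lambda_i$) number of *bursts* of $b_i$ requests each, independently over queues and slots. Let $A_i(t)$ be the resulting number of requests. *Poisson requests* means that all $b_i=1$. Queues with $\lambda_i=0$ are deleted, and at least one queue is assumed to remain.

### B. Service Model

In an action $\mathbf u=(u_0,\dots,u_N)$, BS $n$ multicasts the cached content $u_n$, or is silent if $u_n=0$. The *multiple access constraint* requires all SBSs to be silent when the MBS transmits.

A transmission of $m$ by SBS $n$ serves queue $(n,m)$. A transmission of $m$ by the MBS serves all queues for $m$. Thus the served set $S(\mathbf u)$ contains at most one queue of each BS.

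Let $c_{n,m}\ge0$ be the weighted power of a transmission, written $wp(n,m)$ in [1]. Put $c_{n,0}=0$ and $c(\mathbf u)=\sum_n c_{n,u_n}$.

### C. Request Queue Model

With counter limit $L$, the queues evolve as
$$Q_i(t+1)=\min\{\mathbf 1(i\notin S(\mathbf u(t)))\,Q_i(t)+A_i(t),\,L\}.$$
A queue is *cleared* when it is served while nonempty. It is *single* when $Q_i=b_i$.

### D. Motivating Example

The following informal calculation explains the construction. Let all SBSs cache the same $M$ equally popular contents, with $M$ very large. Users outside the small cells generate requests at total rate $\rho$, and each small cell generates them at rate $1-\rho+2\rho/N$. Serving requests one at a time is then impossible: the SBSs together must save $2\rho$ transmissions per slot.

One way to save a transmission is to hold a request until the same cell asks for the same content again. This takes about $M$ slots, so the delay cost is of order $\rho M$.

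Another way starts from a request in queue $(0,m)$, which the MBS must serve in any case. The network holds the next few requests for $m$, from whichever cells they come, and serves them all with that transmission. Such requests arrive about every $M/N$ slots, so the cost is of order $\rho M/N$.

The second method requires an SBS to hold a request for $m$ when queue $(0,m)$ is nonempty and to serve it promptly otherwise. We will prove that additive policies cannot obtain this saving.

## III. Problem Formulation and Policy Classes

### A. Problem Formulation

A stationary policy $\mu$ maps each state to a distribution over actions. The state with all counters full is reachable in one step from every state, so $\mu$ has a unique steady state. Its cost is the steady-state expectation
$$\bar g(\mu)=\mathbb E\Big[\sum_iQ_i+c(\mathbf u)\Big].$$
Let $\bar g^*=\min_\mu\bar g(\mu)$. By the Bellman equation [1, Lemma 1], $\bar g^*$ is also at most the long-run average cost of any rule that acts on the history of past arrivals.

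**Definition 1 (Additive Policy).** Given arbitrary functions $V_i:\{0,\dots,L\}\to\mathbb R$, an additive policy chooses an action minimizing
$$c(\mathbf u)+\sum_i\mathbb E\big[V_i(Q_i(t+1))\mid \mathbf Q(t),\mathbf u\big].$$
Ties are broken either uniformly at random, or by a stationary rule under which each SBS takes the first of its best actions in a fixed order whenever the MBS is silent.

Lexicographic tie-breaking is of the second kind. Some convention is necessary, since all actions tie when $V_i\equiv0$ and $c\equiv0$.

Put $W_i(q)=\mathbb E V_i(\min\{q+A_i,L\})-\mathbb E V_i(\min\{A_i,L\})$. An additive policy equivalently maximizes
$$\sum_{i\in S(\mathbf u)}W_i(Q_i)-c(\mathbf u).\tag{1}$$
The suboptimal policy of [1] has this form for every base policy. The greedy baseline of [1] is the case $W_i(q)=q$.

**Problem 1 (Price of Additivity).** Determine how large $\inf_\mu\bar g(\mu)/\bar g^*$ can be, where $\mu$ ranges over additive policies.

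### B. Ranked Policies

Our lower bounds use only one property of additive policies.

**Definition 2 (Ranked Policy).** A stationary policy is ranked if each SBS $n$ has a fixed ranking of its queues with the following property. In every state in which $(n,m)$ and $(n,m')$ are both single and $(n,m)$ ranks higher,
$$\Pr[u_n=m'\mid\mathbf Q]\le\Pr[u_n=m\mid\mathbf Q].$$

The definition does not restrict when the MBS transmits, what it transmits, or how longer queues are treated. State-independent randomized policies are ranked.

**Lemma 1 (Properties of Additive Policies).** Every additive policy is ranked. Moreover, any functions $W_i$ with $W_i(0)=0$ arise from suitable functions $V_i$.

*Proof:* See Appendix A.

## IV. Lower Bounds

### A. Two Networks

Fix integers $N\ge2$ and $R\ge1$. Let $1/\varepsilon$ be an integer multiple of $N$, and put
$$\rho=\varepsilon^5,\qquad M=R\varepsilon^{-11}.$$
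In this section and Appendices B–E, $O(\cdot)$ hides factors polynomial in $N$ and $R$, uniformly in the policy and in $L$. We take $1/\varepsilon$ to be a sufficiently large polynomial in $N$ and $R$.

There are $M_0=M/R$ *shared* contents, cached at every SBS. Users outside the small cells request only shared contents, each at rate $\lambda_0=\rho/M_0$ and with burst size one. SBS $n$ caches $M_n$ contents. Its users request only these, each with burst rate $\lambda_n$ and burst size $b_n$.

- **Network 1.** Here $R=1$. For every $n\ge1$, we set $M_n=M$, $b_n=1$ and $M\lambda_n=1-\rho+2\rho/N$.
- **Network 2.** Here $N=2$. We set $(M_1,b_1)=(M,R)$, $(M_2,b_2)=(M/R,R^2)$ and $M_1\lambda_1=M_2\lambda_2=1-\rho/4$.

In both networks, for $n\ge1$,
$$1-\rho\le M_n\lambda_n\le1,\qquad \frac1{2M}\le\lambda_n\le\frac RM.\tag{2}$$
We allow any $L\ge2R^2$ and any powers $c_{n,m}\in[0,1]$. Let $X_n$ be the number of nonempty queues of BS $n$, and let $x_n$ be its steady-state mean.

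### B. Costs of Ranked and Optimal Policies

A *double hit* is an MBS transmission that clears an MBS queue and at least two single SBS queues. MBS queues are cleared at rate at most $\rho$. The key lemma shows that, under a ranked policy with moderate backlog, double hits are much rarer.

**Lemma 2 (Rarity of Double Hits).** In either network, consider a ranked policy with $x_n\le R\rho M$ for all $n\ge0$. The steady-state probability of a double hit in a given slot is $O(\varepsilon\rho)$.

*Proof:* See Appendix B.

The reason is that an SBS which holds one single queue for a long time must also hold many lower-ranked ones. Without double hits, the missing capacity has to come from repeated requests within a cell, and these require a large backlog.

**Lemma 3 (Backlog Inequality).** Under the assumptions of Lemma 2,
$$2\sum_{n=1}^N\lambda_nx_n\ge(N-1)\rho-\sum_{n=1}^N(1-M_n\lambda_n)-O(\varepsilon\rho).$$

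*Proof:* See Appendix C.

Policies that coordinate the two tiers do much better.

**Lemma 4 (Optimal Costs).** In Network 1, $\bar g^*\le(42+O(\varepsilon))\rho M/N$. In Network 2, $\bar g^*\le(6+O(\varepsilon))\rho M$.

*Proof:* See Appendix D.

Combining Lemmas 3 and 4 gives the two lower bounds.

**Theorem 1 (Poisson Requests).** For every $N\ge2$, there is a network with $N$ identical SBSs, $N^{O(1)}$ equally popular contents and Poisson requests with the following property. For all $L\ge2$ and all powers $c_{n,m}\in[0,1]$, every ranked policy $\mu$, and hence every additive policy, satisfies
$$\bar g(\mu)\ge\frac N{100}\,\bar g^*.$$

**Theorem 2 (Bursty Requests).** For every integer $R\ge1$, there is a network with two SBSs, polynomially many contents in $R$, and burst sizes at most $R^2$ with the following property. For all $L\ge2R^2$ and all powers $c_{n,m}\in[0,1]$, every ranked policy $\mu$, and hence every additive policy, satisfies
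$$\bar g(\mu)\ge\frac R{25}\,\bar g^*.$$

*Proof of Theorems 1 and 2:* See Appendix E.

Both theorems include $c\equiv0$. The networks have large libraries and nearly critical loads, so the theorems do not conflict with the small numerical examples in [1].

## V. A Matching Upper Bound

We now consider an arbitrary network with Poisson requests and $c_{n,m}\le c_{0,m}$ for all cached $m$. The power assumption agrees with [1], where the MBS is the high-power tier. Let $G=\liminf_{L\to\infty}\bar g^*$. For a set $\mathcal B$ of queues, the subscript $\mathcal B$ denotes summation over $\mathcal B$.

### A. Statistics of the Optimal Policy

**Lemma 5 (Balance Relations).** We have $0<G<\infty$. Moreover, there is a random state–action pair $(\mathbf Q,\mathbf u)$, with unbounded counters, for which
$$h_i=\mathbb EQ_i,\qquad D_i=Q_i\mathbf 1(i\in S(\mathbf u)),\qquad s_i=\Pr[D_i>0]$$
satisfy the following for every set $\mathcal B$.

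1. $\sum_ih_i+\mathbb Ec(\mathbf u)\le G$ and $\mathbb ED_{\mathcal B}=\lambda_{\mathcal B}$.
2. $\mathbb E[D_{\mathcal B}(D_{\mathcal B}-1)]\le2\lambda_{\mathcal B}h_{\mathcal B}$ and $\lambda_i/(1+2h_i)\le s_i\le\lambda_i\le h_i$.
3. If $G\ge1/2$, then $\mathbb E|D_{\mathcal B}-1|\ge\lambda_{\mathcal B}/(12G)$.

*Proof:* See Appendix F.

### B. An Additive Priority Policy

We use these statistics to give each queue a threshold and a priority. A split into light and heavy traffic is also used in [10], with a different criterion. Our ordering of the heavy queues is borrowed from rate-monotonic scheduling [11].

**Algorithm 1 (Construction of the Additive Policy).**

1. If $G<1/2$, call every queue *light*. Otherwise, put $k=\lceil132G\rceil$ and classify the queues as follows.
   - Queue $i$ is *heavy* if $h_i>1$.
   - At each BS, *select* the $k$ non-heavy queues of largest rate, or all of them if there are fewer.
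   - A non-heavy queue $(n,m)$ is *medium* if it is selected, or if $(0,m)$ is heavy or selected.
   - The remaining queues are *light*.
2. Set $\theta_i=1$ for light queues, $\theta_i=300$ for medium queues, and $\theta_i=300(N+1)h_i$ for heavy queues. Queue $i$ is *ready* when $Q_i\ge\theta_i$.
3. Number the queues $1,\dots,I$. The heavy queues come first, by nonincreasing $\lambda_i/\theta_i$. The other MBS queues come next, followed by the rest.
4. In (1), use $W_i(q)=\Gamma\,2^{I-i}\,\mathbf 1(q\ge\theta_i)$, where $\Gamma>\max_{\mathbf u}c(\mathbf u)$.

By Lemma 1, this defines an additive policy. Let $\mathcal G_0$ consist of all MBS queues and all heavy queues. For $n\ge1$, let $\mathcal G_n$ consist of all queues of the MBS and of SBS $n$.

**Lemma 6 (Load Margin).** If $G\ge1/2$, then for every $n\ge0$,
$$\sum_{i\in\mathcal G_n}\frac{\lambda_i}{\theta_i}\le1-\frac1{60G}.$$

*Proof:* See Appendix G.

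Lemma 6 derives spare capacity from the optimal cost itself, so no assumption on the load is needed.

**Theorem 3 (Upper Bound).** There is an absolute constant $C$ with the following property. In every network with Poisson requests and $c_{n,m}\le c_{0,m}$, and for all sufficiently large $L$, the additive policy $\mu$ of Algorithm 1 satisfies
$$\bar g(\mu)\le C(N+1)\,\bar g^*.$$

*Proof:* See Appendix H.

Under these assumptions, Theorems 1 and 3 show that the answer to Problem 1 is $\Theta(N)$ for $N\ge1$. We have not optimized the constants; the proof gives $C=10^6$. Algorithm 1 uses statistics of an optimal policy, and we do not claim that they can be computed efficiently.

## VI. Conclusion

We have determined how far the per-queue decomposition of [1] can be improved by a better choice of functions. Under the assumptions of Theorem 3, its worst-case loss is of order exactly $N$. With bursty requests, it has no bounded guarantee even for two SBSs. In both examples, a good policy must let an SBS's choice of content depend on which requests are pending at the MBS.

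Several questions remain. First, our lower bounds do not cover approximations with one joint function per content, which can express this dependence. Second, we do not know the price of additivity for one SBS with bursty requests. Finally, the exact dependence on the library size and the burst size is open.

## Appendix A: Proof of Lemma 1

Rank the queues of SBS $n$ by $W_{n,m}(b_{n,m})-c_{n,m}$. Order equal values by the SBS's tie-breaking order if it has one, and arbitrarily otherwise.

Let $(n,m)$ and $(n,m')$ be single, with $(n,m)$ ranked higher. If a maximizer of (1) has $u_n=m'$, then replacing $m'$ by $m$ gives another maximizer, and the two queues have equal values. With a fixed order, $m'$ is therefore never chosen. With uniform tie-breaking, the replacement is injective, which gives the inequality in Definition 2.

For the second claim, the transition matrix of $q\mapsto\min\{q+A_i,L\}$ is triangular with positive diagonal. Hence the equations $\mathbb EV_i(\min\{q+A_i,L\})=W_i(q)$, $0\le q\le L$, can be solved for $V_i$. ∎

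## Appendix B: Proof of Lemma 2

We work with the stationary process indexed by all integers. In it, every $Q_i$ is a multiple of $b_i$ or equals $L$.

**Step 1: Service rates.** Let $a_n=1-e^{-\lambda_n}$. Let $C_n(t)$ indicate that a queue of BS $n$ is cleared in slot $t$, and put $r_n=\mathbb EC_n$. Then
$$\mathbb E[X_n(t+1)\mid\mathbf Q(t),\mathbf u(t)]=X_n-C_n+a_n(M_n-X_n+C_n).\tag{3}$$
Taking expectations gives $r_n\ge a_n(M_n-x_n)$. Since $\lambda_n(1-\lambda_n)\le a_n\le\lambda_n$,
$$r_0\ge\rho-O(\rho^2),\qquad r_n\ge M_n\lambda_n-\lambda_nx_n-R/M\quad(n\ge1).\tag{4}$$
In particular, $1-r_n=O(\rho)$ for $n\ge1$.

When the MBS transmits $m$, either $C_1=0$, or $C_2=0$, or both $(1,m)$ and $(2,m)$ are nonempty. In steady state, services end the last condition as often as arrivals create it. Arrivals create it with probability at most
$$\lambda_1\Pr[Q_{2,m}>0]+\lambda_2\Pr[Q_{1,m}>0]+\lambda_1\lambda_2.$$
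Summing over $m$ gives
$$\Pr[u_0\ne0]\le(1-r_1)+(1-r_2)+\lambda_1x_2+\lambda_2x_1+M\lambda_1\lambda_2=O(\rho).\tag{5}$$

**Step 2: A rare event.** Put $B=\varepsilon^3M$, $\tau=32\varepsilon M\le M$ and $J=\{1-M,\dots,M\}$. Call the $\varepsilon M$ lowest-ranked queues of each SBS *low*. Let $\mathcal E$ be the event that at least one of the following occurs.

- (i) $X_n(t)>B$ for some $n\ge1$ and $t\in J$.
- (ii) The MBS transmits in more than $B$ slots of $J$.
- (iii) For some SBS and some $\tau$ consecutive slots of $J$, fewer than $4B/\varepsilon$ of its low queues receive exactly one burst during those slots.

For (i), equations (2) and (3) show that
$$X_n(t)+\sum_{s=1-M}^{t-1}\big(a_nX_n(s)+1-a_nM_n\big),\qquad t\in J,$$
is a nonnegative submartingale whose final mean is $O(\rho M)$. By Doob's maximal inequality, (i) has probability $O(\rho M/B)=O(\varepsilon^2)$. By (5) and Markov's inequality, so does (ii).

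Each count in (iii) is binomial, with mean
$$\varepsilon M\lambda_n\tau e^{-\lambda_n\tau}\ge8\varepsilon^2M=8B/\varepsilon.$$
By the Chernoff bound, (iii) has probability at most $2NMe^{-\varepsilon^2M}$. Hence $\Pr[\mathcal E]=O(\varepsilon^2)$.

**Step 3: Counting.** It suffices to show that the expected number of double hits in slots $1,\dots,M$ is $O(\varepsilon\rho M)$. We assign a double hit for content $m$ in slot $t$ to the first of the following cases that applies.

*(a) Queue $(0,m)$ was nonempty and unserved in each of the preceding $M/\varepsilon$ slots.*

For fixed $m$, the events that $(0,m)$ has such a clearing in slot $t'$, for $t'=1,\dots,M/\varepsilon$, are disjoint. Each implies $Q_{0,m}(1)>0$. By stationarity, the total rate of such clearings is at most $\varepsilon x_0/M=O(\varepsilon\rho)$.

*(b) The event $\mathcal E$ occurs.*

Since (a) fails, each such hit serves its own request that arrived at an MBS queue in slots $1-M/\varepsilon,\dots,M-1$. The number $Z$ of those arrivals is Poisson with mean at most $2\rho M/\varepsilon$. Therefore
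$$\mathbb E[Z\mathbf 1_{\mathcal E}]\le\mathbb EZ\,\Pr[\mathcal E]+\sqrt{\mathbb EZ}=O(\varepsilon\rho M).$$

*(c) Some SBS queue for $m$ is low.*

There are at most $N\varepsilon M$ such contents. Their MBS queues are cleared at total rate at most $N\varepsilon M\lambda_0=O(\varepsilon\rho)$.

*(d) Some SBS queue $(n,m)$ was single and unserved in every slot of $J_t=\{t-\tau,\dots,t-1\}$.*

Since $\mathcal E$ fails, at least $4B/\varepsilon$ low queues of SBS $n$ receive exactly one burst during $J_t$. At most $B$ of them are nonempty at time $t-\tau$. At most $B$ are nonempty at time $t$, and at most $B$ are served by the MBS during $J_t$. Each of the others is served by SBS $n$ during $J_t$ while it is single.

Say that $(n,m)$ is *overtaken* in a slot if $X_n\le B$ and SBS $n$ serves a lower-ranked single queue. Since $(n,m)$ is not low, it is overtaken at least $4B/\varepsilon-3B\ge B/\varepsilon$ times in $J_t$.

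We bound the probability of this for fixed $n,m,t$, without conditioning on $\mathcal E$. Whenever $(n,m)$ is single, Definition 2 gives
$$\Pr[(n,m)\text{ is overtaken}\mid\mathbf Q]\le B\,\Pr[u_n=m\mid\mathbf Q].\tag{6}$$
Start a process at value $1$ at time $t-\tau$. Set it permanently to $0$ once $(n,m)$ is served or is not single. Until then, multiply it by $1+1/B$ at each overtaking. By (6), this process is a nonnegative supermartingale.

Hence the probability that $(n,m)$ stays single and unserved through $J_t$ and is overtaken at least $B/\varepsilon$ times is at most $(1+1/B)^{-B/\varepsilon}\le2^{-1/\varepsilon}$. Summing over $n,m,t$ gives $NM^22^{-1/\varepsilon}=O(\varepsilon\rho M)$.

*(e) None of the above.*

Now two single queues cleared by the hit received their bursts during $J_t$. Let the earlier burst arrive at $(n,m)$ in slot $s\in J$, breaking a tie arbitrarily. The triple $(n,m,s)$ determines the hit, and the following three events occur:

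- queue $(n,m)$ receives a burst in slot $s$;
- another SBS receives a burst for $m$ in slots $s,\dots,s+\tau-1$;
- $Q_{0,m}(s)>0$, or queue $(0,m)$ receives a request in those slots.

These events are independent, because they involve arrivals at different queues and $\mathbf Q(s)$ is independent of all arrivals from slot $s$ on. Their joint probability is at most
$$\frac RM\cdot\frac{NR\tau}M\cdot\big(\Pr[Q_{0,m}>0]+\lambda_0\tau\big).$$
Summing over $n$, shared $m$ and $s\in J$ gives $64N^2R^2\varepsilon(x_0+\rho\tau)=O(\varepsilon\rho M)$. ∎

## Appendix C: Proof of Lemma 3

We keep the notation of Appendix B. Let $Y$ be the number of SBS queues that are served in a slot while $Q_{n,m}>b_n$. In every slot,
$$\sum_{n=1}^N(C_0+C_n-1)\le\sum_{n=1}^NC_0C_n\le C_0+N\,\mathbf 1(\text{double hit})+Y.$$

Arrivals raise queue $(n,m)$ from at most $b_n$ to more than $b_n$ with probability at most $\lambda_n\Pr[Q_{n,m}>0]+\lambda_n^2$. By stationarity, $\mathbb EY\le\sum_{n\ge1}(\lambda_nx_n+R/M)$. Taking expectations and applying Lemma 2, we obtain
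$$(N-1)r_0-\sum_{n=1}^N(1-r_n)\le\sum_{n=1}^N\lambda_nx_n+O(\varepsilon\rho).$$
Substituting (4) proves the lemma. ∎

## Appendix D: Proof of Lemma 4

We use two standard facts here and in Appendix H. The first is Kingman's bound [12]: if $\zeta_1,\zeta_2,\dots$ are i.i.d. with finite variance and mean at most $-\delta<0$, then
$$\mathbb E\sup_{j\ge0}\sum_{s=1}^j\zeta_s\le\frac{\operatorname{Var}\zeta_1}{2\delta}.\tag{7}$$
The second follows by induction. If $U(1)=0$, $F\ge0$ and $U(t+1)\le\max\{U(t)-1,F(t)\}+\xi(t)$, then
$$U(t)\le1+\max_{0\le j<t}\Big[F(t-j)+\sum_{s=t-j}^{t-1}(\xi(s)-1)\Big].\tag{8}$$

Both policies below start empty and keep virtual first-come-first-served *lines*. An item stays in its line until it is processed, even if an earlier transmission has already satisfied it. Such early service and counter truncation can only reduce the true backlog. Power adds at most $N$ to the cost. Note also that $1/\rho\le\varepsilon\rho M$.

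**Network 1.** Put $T=(N-1)/(N\rho)$ and $K=6\rho M/N$. Both are integers, and
$$\rho+\rho/N\le1/T\le\rho+2\rho/N.$$
The policy maintains an ordered list of exactly $K$ distinct contents.

- Every request at an MBS queue joins the MBS line.
- In every $T$-th slot, the MBS transmits the first listed content and removes it from the list. It then removes the first request from its line and appends that request's content to the list. If the line is empty or the content is already listed, it appends the smallest unlisted content instead.
- A request arriving at an SBS for a listed content waits for the MBS. Every other SBS request joins the line of its SBS.
- In all other slots, each SBS transmits the content of the first request in its line, if any, and removes that request.

The list depends only on arrivals at the MBS queues. Hence each SBS line has i.i.d. Poisson input, with mean
$$(1-\rho+2\rho/N)(1-6\rho/N)\le1-\rho-3\rho/N\le1-1/T-\rho/N.$$
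The MBS line has input mean $\rho\le1/T-\rho/N$.

A line with service rate $r\in\{1/T,\,1-1/T\}$ gets at least $rj-2$ service opportunities in any $j-1$ consecutive slots. Its length is therefore at most $2$ plus the maximum, over $j$, of its input in the last $j$ slots minus $rj$. By (7), its mean length is at most $2+N/(2\rho)$.

Every listed content is transmitted within $KT$ slots. So at most $K$ requests have left the MBS line and are still pending. The mean number of SBS requests waiting for the MBS is at most $(NK/M)\,KT\le36\rho M/N$. Thus
$$\bar g^*\le42\rho M/N+O(1/\rho).$$

**Network 2.** Each shared content $m$ has a phase in $\{0,1,2\}$, initially $0$. The phase changes at most once per slot, according to that slot's arrivals.

- It moves from $0$ to $1$ when $(0,m)$ receives a request.
- It moves from $1$ to $2$ when $(1,m)$ receives a burst. One such burst is set aside.
- It moves from $2$ to $0$ when $(2,m)$ receives a burst. One such burst and the burst set aside form a *pair*, which joins the MBS line.

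All other SBS bursts join the line of their SBS. If the MBS line is nonempty, the MBS transmits the content of its first pair and removes the pair. Otherwise, each SBS processes the first burst in its line, if any.

Let $U_n$ count the bursts of SBS $n$ that are in some line or set aside. Let $H$ count the contents in phase 2. Then
$$U_2(t+1)=(U_2(t)-1)^++\xi_2(t),$$
$$U_1(t+1)\le\max\{U_1(t)-1,H(t)\}+\xi_1(t),$$
where the burst counts $\xi_n(t)$ are i.i.d. Poisson with mean $1-\rho/4$. By (7) and (8), $\mathbb EU_2=O(1/\rho)$.

The phases of different contents are independent Markov chains. With $a_n=1-e^{-\lambda_n}$, induction on $t$ shows that phases 1 and 2 have probabilities at most $\lambda_0/a_1$ and $\lambda_0/a_2$. Putting $\eta=\rho/a_2$, we get $\mathbb Ee^{H(t)}\le e^{(e-1)\eta}\le e^{2\eta}$. Since $z\le e^z$,
$$\mathbb E\max_j\,[H(t-j)-\rho j/8]\le2\eta+\sum_{j\ge0}e^{-\rho j/8}=2\eta+O(1/\rho).$$
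Apply (8), and then (7) with increments $\xi_1-1+\rho/8$. This gives $\mathbb EU_1\le2\eta+O(1/\rho)$.

Finally, consider a request arriving at $(0,m)$ in slot $t$. Let $t+\sigma$, with $\sigma\ge0$, be the first slot from $t$ on in which a pair for $m$ is formed. Then $\mathbb E\sigma\le1/a_1+1/a_2$. The request is pending for at most
$$\sigma+U_2(t+\sigma+1)\le\sigma+U_2(t+1)+\sum_{s=t+1}^{t+\sigma}\xi_2(s)$$
slots. The process $U_2$ depends only on arrivals at SBS 2. By Wald's identity, the mean pending time is at most $2/a_1+2/a_2+O(1/\rho)$.

Such requests arrive at total rate $\rho$. Since $1/a_1=(1+O(\rho))M$ and $1/a_2=(1+O(\rho))M/R$,
$$\bar g^*\le\rho\,(2/a_1+2/a_2)+2R\eta+O(1/\rho)\le(6+O(\varepsilon))\rho M.\qquad∎$$

## Appendix E: Proof of Theorems 1 and 2

Let $\mu$ be ranked. If $\bar g(\mu)>R\rho M$, the claim follows from Lemma 4 in either network. Otherwise $x_n\le R\rho M$ for all $n$, and Lemma 3 applies.

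In Network 1, the right side of Lemma 3 is $\rho-O(\varepsilon\rho)$. Since $\lambda_n\le1/M$,
$$\bar g(\mu)\ge M\sum_{n=1}^N\lambda_nx_n\ge\big(\tfrac12-O(\varepsilon)\big)\rho M.$$

In Network 2, the right side is $\rho/2-O(\varepsilon\rho)$. Since $\lambda_1\le1/M$ and $\lambda_2\le R/M$,
$$\bar g(\mu)\ge Rx_1+R^2x_2\ge RM(\lambda_1x_1+\lambda_2x_2)\ge\big(\tfrac14-O(\varepsilon)\big)R\rho M.$$

By Lemma 4, the two ratios are at least $(1-O(\varepsilon))N/84$ and $(1-O(\varepsilon))R/24$. A polynomially large $1/\varepsilon$ gives the stated bounds, and $M=R\varepsilon^{-11}$ is then polynomial. ∎

## Appendix F: Proof of Lemma 5

Round-robin transmission by the MBS has cost bounded independently of $L$, so $G<\infty$. Take a sequence $L\to\infty$ along which $\bar g^*\to G$. The optimal steady-state laws of $(\mathbf Q,\mathbf u)$ have bounded first moments, so a subsequence converges weakly.

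By Fatou's lemma, the limit satisfies $\sum_ih_i+\mathbb Ec(\mathbf u)\le G$. It also satisfies
$$\mathbf Q\overset d=\mathbf Q-\mathbf D+\mathbf A,\tag{9}$$
with $\mathbf A$ independent of $(\mathbf Q,\mathbf u)$. Taking means gives $\mathbb ED_i=\lambda_i$. This proves Property 1, the bounds $s_i\le\lambda_i\le h_i$, and $G>0$.

Fix $\mathcal B$ and drop this subscript. For an integer $\ell\ge1$, put $\psi(q)=\sum_{j=0}^{q-1}2\min\{j,\ell\}$. This function is convex, vanishes at zero and grows linearly. Superadditivity and (9) give
$$\begin{aligned}\mathbb E\psi(D)&\le\mathbb E[\psi(Q)-\psi(Q-D)]\\&=\mathbb E[\psi(Q-D+A)-\psi(Q-D)]\\&\le2\lambda(h-\lambda)+\lambda^2\le2\lambda h.\end{aligned}$$
Letting $\ell\to\infty$ gives $\mathbb E[D(D-1)]\le2\lambda h$. For one queue, Cauchy–Schwarz then gives $s_i\ge\lambda_i^2/\mathbb ED_i^2\ge\lambda_i/(1+2h_i)$. This proves Property 2.

For Property 3, we use characteristic functions, as in heavy-traffic analysis [13]. Put $\varphi=1/(2G)\le1$ and $\alpha=|\mathbb Ee^{\mathrm i\varphi Q}|$. Then $\alpha\ge1-\varphi h\ge1/2$. By (9),
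$$\alpha\,e^{\lambda(1-\cos\varphi)}=\big|\mathbb Ee^{\mathrm i\varphi(Q-D+1)}\big|\le\alpha+\varphi\,\mathbb E|D-1|.$$
Since $1-\cos\varphi\ge\varphi^2/3$, we obtain $\mathbb E|D-1|\ge\lambda\varphi/6=\lambda/(12G)$. ∎

## Appendix G: Proof of Lemma 6

All probabilities refer to the pair in Lemma 5. There are at most $G$ heavy queues in total. Hence each BS has at most $G+2k\le3k$ non-light queues.

Let $\lambda_n^*$ be the largest rate of a light queue of BS $n$, or $0$ if there is none. Let $\nu_n$ be the sum of $s_i$ over its non-light queues. If BS $n$ has a light queue, it has $k$ selected queues, each with $s_i\ge\lambda_i/3\ge\lambda_n^*/3$. Thus
$$k\lambda_n^*\le3\nu_n.\tag{10}$$

Fix $n\ge0$. Let $\mathcal B_n$ be the set of light queues of BS $0$ and BS $n$, and put
$$\omega_n=\Pr[D_{\mathcal B_n}=0]\le\omega_0,\qquad\beta_n=\mathbb E(D_{\mathcal B_n}-1)^+.$$

If $(0,m)$ is non-light, no queue for $m$ is light. Clearing it therefore implies $D_{\mathcal B_n}=0$, so $\nu_0\le\omega_n$. When a non-light queue $(n,m)$ is cleared, either $D_{\mathcal B_n}=0$, or $(0,m)$ is light and is also cleared. The latter has probability at most $\lambda_0^*$ for each $m$. Together with (10), this gives
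$$\nu_0\le\omega_n,\qquad\nu_n\le\omega_n+3k\lambda_0^*\le10\,\omega_n.\tag{11}$$

The queues of $\mathcal B_n$ served in one slot all belong to one content. Apply Property 2 of Lemma 5 to each content separately, using $(d-1)^+\le d(d-1)/2$. By (10) and (11),
$$\beta_n\le(\lambda_0^*+\lambda_n^*)\,G\le33\,\omega_nG/k\le\omega_n/4.$$
Consequently,
$$1-\lambda_{\mathcal B_n}=\omega_n-\beta_n\ge\tfrac34\omega_n,\qquad\mathbb E|D_{\mathcal B_n}-1|=\omega_n+\beta_n\le\tfrac54\omega_n.$$
If $\lambda_{\mathcal B_n}\ge1/2$, Property 3 gives $\omega_n\ge1/(30G)$. Otherwise $\omega_n\ge1/2$, and the same bound holds.

By Property 2,
$$\frac{\lambda_i}{\theta_i}\le\begin{cases}3s_i,&i\text{ light},\\ s_i/100,&i\text{ medium},\\ s_i/(100(N+1)),&i\text{ heavy}.\end{cases}\tag{12}$$
For $n\ge1$, the non-light queues of $\mathcal G_n$ therefore contribute at most $(\nu_0+\nu_n)/100\le0.11\,\omega_n$ to the sum in the lemma. Those of $\mathcal G_0$ contribute at most
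$$\frac{\nu_0}{100}+\sum_{n=1}^N\frac{\nu_n}{100(N+1)}\le0.11\,\omega_0.$$
The light queues of $\mathcal G_n$ contribute $\lambda_{\mathcal B_n}\le1-\frac34\omega_n$. The total is at most $1-\omega_n/2\le1-1/(60G)$. ∎

## Appendix H: Proof of Theorem 3

The weights in Algorithm 1 make the policy serve the lexicographically best feasible set of ready queues, at the least power among actions serving that set. This has three consequences.

- **(P1)** The ready queue with the smallest number is served.
- **(P2)** If SBS $n$ has a ready queue, some ready queue of $\mathcal G_n$ is served. Otherwise, the SBSs could serve the same ready queues and one more at SBS $n$.
- **(P3)** The power is at most the sum of $c_i$ over the served ready queues. This is clear if one of them is an MBS queue. Otherwise, the SBSs can serve exactly these queues at that power.

Start the system empty. The quantities $h_i$ and $s_i$ still refer to Lemma 5.

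**Power.** Each service of ready queue $i$ removes at least $\theta_i$ requests, so such services have rate at most $\lambda_i/\theta_i$. This rate is at most $3s_i$ by (12), which also holds when $G<1/2$. The power assumption gives $\sum_{i\in S(\mathbf u)}c_i\le(N+1)c(\mathbf u)$ for every action. By (P3) and Lemma 5, the average power is at most
$$3\sum_ic_is_i\le3(N+1)G.$$

**Delay when $G<1/2$.** The total arrival rate $\Lambda$ is at most $G$. At least one request is served whenever one is pending. By (7), the mean backlog left after service is at most $\Lambda/(2(1-\Lambda))\le\Lambda$. Including new arrivals, the mean backlog is at most $2G$.

From now on, let $G\ge1/2$.

**Delay of light and medium queues.** Put
$$U_n=\sum_{i\in\mathcal G_n}\frac{Q_i}{\theta_i},\qquad\xi_n=\sum_{i\in\mathcal G_n}\frac{A_i}{\theta_i},\qquad\delta=\frac1{60G}.$$
By Lemma 6, $\mathbb E\xi_n\le1-\delta$ and $\operatorname{Var}\xi_n\le1$. A queue that is not ready contributes $0$ to $U_n$ if it is light, and less than $1$ otherwise. Hence (P1) and (P2) give
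$$U_0(t+1)\le\max\{U_0(t)-1,\,3k\}+\xi_0(t),$$
$$U_n(t+1)\le\max\{U_n(t)-1,\,3k+U_0(t)\}+\xi_n(t)\qquad(n\ge1).$$

Let $Z_n(j)=\sum_{s=t-j}^{t-1}(\xi_n(s)-\mathbb E\xi_n)$. Applying (8) twice gives, for $n\ge1$,
$$U_n(t)\le6k+2+\max_{0\le j\le j'<t}\big[Z_n(j)+Z_0(j')-Z_0(j)-\delta j'\big].$$
Since $j\le j'$, the maximum is at most
$$\max_j\,[Z_n(j)-\delta j/3]+\max_j\,[Z_0(j)-\delta j/3]+\max_j\,[-Z_0(j)-\delta j/3].$$
By (7), $\mathbb EU_n(t)\le6k+2+9/(2\delta)\le1100G$. One application of (8) and (7) gives the same bound for $U_0$. The light and medium queues therefore have total mean length at most $300\cdot1100\,(N+1)G$.

**Delay of heavy queues.** Since $\sum_is_i\le N+1$, (12) shows that the values $\lambda_i/\theta_i$ of the heavy queues sum to at most $1/100$. By their ordering, heavy queue $j$ satisfies $j\lambda_j\le\theta_j/100$. Consider
$$U=\sum_{i<j}\frac{Q_i}{\theta_i}+\frac{Q_j}{2\lambda_j}.$$
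Its input per slot has mean at most $0.51$ and variance at most $0.01+1/(4\lambda_j)$.

If one of the first $j$ queues is ready, service reduces $U$ by at least $1$, by (P1). Otherwise $U\le j-1+\theta_j/(2\lambda_j)$. By (8) and (7),
$$\mathbb EQ_j(t)\le2\lambda_j\,\mathbb EU(t)\le2j\lambda_j+\theta_j+\frac{0.02\lambda_j+0.5}{0.98}\le2\theta_j.$$
The heavy queues thus have total mean length at most $600(N+1)G$.

Adding the three contributions gives $\bar g(\mu)\le5\cdot10^5(N+1)G$ for every $L$. Since $\bar g^*\ge G/2$ for all sufficiently large $L$, the theorem follows. ∎
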